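# On the gain needed for predefined-time consensus with one nonlinear evaluation per agent on dynamic networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when, and with what gain, the protocol $u_i=\kappa f(e_i)$ achieves predefined-time consensus on switching networks of $n$ integrators. Here $e_i$ is the sum of the errors with respect to the neighbors, and $f$ is odd, continuous and strictly increasing, with $\tau=\int_0^\infty dz/f(z)<\infty$. These assumptions suffice on a static connected graph. We show that they do not suffice under switching without a dwell time. A settling-time bound, uniform in the initial state and the switching signal, exists for every finite family of connected graphs if and only if all the integrals in an explicit sequence are finite. The same condition covers digraphs with a spanning tree.

We then study the least gain that meets a deadline $T_c$ under arbitrary switching among connected undirected graphs with weights at least one. It is exponential in $n$ for every fixed $f$ that is asymptotic to a power at zero or at infinity, already on three unweighted graphs of bounded degree. For a sum of two powers with exponents $p<1<q$, and no upper bound on the weights, it equals $2^{\max(1-p,q-1)n/2+o(n)}$.

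This barrier can be avoided. Exponents within $1/n$ of one need only a gain of order $n^2\tau/T_c$, which is the optimal order even on a static tree. Moreover, one piecewise affine function, independent of $n$, needs a gain polynomial in $n$ and the largest degree. No fixed function given near zero by an exp–log formula has this property. Finally, under a dwell time we obtain an explicit bound for every $f$, whose dwell-time exponent is sharp for sums of two powers as the network size is allowed to grow.

## 1. Introduction

A consensus protocol drives the agents of a network to a common value using only differences between neighbors. For integrators, the linear protocol converges exponentially under arbitrary switching among connected undirected graphs [2]. Nonlinear protocols can converge in finite time [3], or in a fixed time that is bounded over all initial states [4, 5]. When that bound can be assigned through a gain, one speaks of predefined-time consensus.

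There are two standard ways to insert a nonlinear function $f$. An agent can apply $f$ to each neighbor error and add the results [3, 5], or it can add the errors and apply $f$ once [3, 6]. The second form is cheaper and needs only one aggregate measurement. The usual choices of $f$ are homogeneous in the bi-limit [7]. Aldana-López et al. [1] treated both forms for a much wider class, defined through the integral of $1/f$. They gave predefined-time gains for the first form on dynamic networks, and for the second form on static networks.

The second form on dynamic networks has been the difficult case, because it does not conserve the average and its usual Lyapunov function depends on the graph. For functions homogeneous in the bi-limit, fixed-time convergence under switching is stated in [8, 9], without an explicit bound. For the wider class, the proof of [1, Theorem 5] argues that consensus is reached once one graph has been active for a total time equal to its static bound. We will see that this estimate is not valid. It thus remains to decide which functions work under arbitrary switching, and how the gain must grow with the network. The recent review [10] identifies scalability as the specific difficulty of cooperative control with an assigned deadline.

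Several earlier ideas are related to ours. Integral conditions for scalar fixed-time stability and for the first form appear in [11]. Finite-time convergence of the first form on switching digraphs with a dwell time is studied in [12]. Hendrickx and Tsitsiklis [13] used geometrically weighted sums of the sorted states for cut-balanced systems, and the proof of Theorem 3(i) adapts that device. Olshevsky and Tsitsiklis [14] showed that degree fluctuations can slow a linear discrete-time iteration exponentially on undirected graphs. In our setting the linear protocol suffers no such loss, and the slowdown is caused by the nonlinearity.

## 2. Contribution

We obtain the following results for the single-evaluation protocol, with $f$ odd, continuous and strictly increasing, and $1/f$ integrable on $(0,\infty)$.

1. Theorem 1 characterizes the functions that give predefined-time consensus under arbitrary switching on networks of every size. Some functions in the class of [1] fail with 15 agents.
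2. Theorem 2 shows that fixed functions with power-law behavior need an exponential gain, and that fixed exp–log functions need a superpolynomial gain.
3. Theorem 3 gives an explicit gain for sums of two powers on undirected graphs. Its exponential rate is exact when the weights have no upper bound. With exponents close to one, it has the optimal quadratic order.
4. Theorem 4 constructs one function whose gain is polynomial in the size and degree of undirected graphs. The freedom to abandon homogeneity, advocated in [1], therefore yields an exponential improvement.
5. Theorem 5 quantifies the effect of a dwell time. The lower bounds in items 1–3 use fast switching, and this theorem shows that they must.

Section 3 contains the preliminaries. Section 4 states and proves the results, Section 5 applies them to formation control, and Section 6 concludes.

## 3. Preliminaries

### 3.1. Graph theory

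A graph on $n\ge2$ vertices is given by weights $a_{ij}\ge0$, with $a_{ii}=0$. Vertex $j$ is a neighbor of $i$ if $a_{ij}>0$, and the degree of $i$ is $\sum_j a_{ij}$. The graph is undirected if $a_{ij}=a_{ji}$, and its Laplacian is denoted by $\mathcal Q$. A digraph is *rooted* if it has a directed spanning tree. In that case, every nonempty vertex set that misses the root contains a vertex with a neighbor outside the set.

We use three families of connected undirected graphs on $n$ vertices:

- $\mathcal W_n$ contains those whose nonzero weights are at least one.
- $\mathcal W_{n,\Delta}\subset\mathcal W_n$ contains those whose degrees are at most $\Delta$.
- $\mathcal U_n\subset\mathcal W_n$ contains the unweighted ones.

A switching signal selects a graph from a family $\mathcal F$ at each time, with finitely many switches in each bounded interval. No dwell time is imposed before Section 4.6.

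### 3.2. Fixed-time consensus with a predefined bound

The closed-loop system is

$$\dot x_i=\kappa_i f(e_i(x)),\qquad e_i(x)=\sum_j a_{ij}(t)(x_j-x_i).\tag{1}$$

**Definition 1.** A function $f:\mathbb R\to\mathbb R$ is *admissible* if it is odd, continuous and strictly increasing, and

$$\tau(f)=\int_0^\infty\frac{dz}{f(z)}<\infty .$$

All functions $f$ below are admissible. Writing $\lfloor z\rceil^p=|z|^p\operatorname{sign}z$, the standard example is

$$f(z)=a\lfloor z\rceil^p+b\lfloor z\rceil^q,\qquad a,b>0,\quad 0<p<1<q.\tag{2}$$

**Remark 1.** Scale $f$ so that $\tau(f)=1/2$. By (A.2) in the Appendix, $\Omega(z)=zf(z)$ is then a predefined-time consensus function in the sense of [1, Definition 4], with $\hat\Omega=\Omega/2$, $\beta(n)=1/n$ and $d=1$. So every admissible function belongs, after scaling, to the class of [1].

**Definition 2.** Let $V(x)=\max_i x_i-\min_i x_i$. The *worst-case settling time* $T(f,\mathcal F)$ is the supremum of $\inf\{t:V(x(t))=0\}$ over all initial states and all switching signals in $\mathcal F$, with $\kappa_i=1$.

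A common gain $\kappa$ only rescales time. Hence the least gain that guarantees consensus by time $T_c$ is exactly $T(f,\mathcal F)/T_c$. Scaling the state and time also shows that, for finite families, it is no restriction to take all nonzero weights and all gains at least one.

**Lemma 1** (Comparison). *Let $\kappa_i\ge0$ and let $x$ solve (1). Let $w$ be a subsolution, that is, an absolutely continuous function with $\dot w_i\le\kappa_if(e_i(w))$ almost everywhere. Then $\max_i(w_i-x_i)$ is nonincreasing. The symmetric statement holds for supersolutions.*

*Proof.* For almost every $t$, the derivative of the maximum equals $\dot w_i-\dot x_i$ for any maximizing index $i$. Such an index has $e_i(w)\le e_i(x)$, so this derivative is nonpositive. ∎

It follows that solutions are unique in forward time and preserve the componentwise order. Constant vectors are solutions, so $\max_i x_i$ is nonincreasing, $\min_i x_i$ is nondecreasing, and solutions exist for all $t\ge0$.

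**Lemma 2** (Halving time). *Let $D,v>0$. Suppose that $W$ is a maximum of finitely many affine functions, that $V\le W\le V+D/2$, and that $\dot W\le-v$ almost everywhere while $V>D$. Then $V$ passes from at most $2D$ to at most $D$ within time $3D/(2v)$.*

*Proof.* Initially $W\le5D/2$, and $W>D$ as long as $V>D$. ∎

As in Lemma 1, $\dot W$ can be computed almost everywhere from any active affine piece.

## 4. Main Result

### 4.1. Switching networks that stall the protocol

All our lower bounds use *grounded* systems. These are systems (1) on vertices $0,\dots,m$, with state $y$, where $y_0=0$, $\kappa_0=0$, and the other gains equal one.

For any $n\ge2m+1$, glue two copies of each graph at vertex $0$, and attach to that vertex a path containing the remaining vertices. Give the two copies the states $y$ and $-y$, and give the other vertices the state zero. Since $f$ is odd, this is a solution of (1) with unit gains. It is not at consensus while $y\ne0$. We call the resulting graphs the *mirrored family*.

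**Lemma 3.** *Consider connected undirected graphs $\mathcal X_1,\dots,\mathcal X_L$ on $\{0,\dots,m\}$, with errors $e_i^l$, and numbers $\pi_l>0$ that sum to one. Suppose that $\xi_0=0$, $v>0$ and*

$$\bar f_i:=\sum_l\pi_l f(e_i^l(\xi))\ge-v\qquad(i\ge1).$$

*For each $\varepsilon>0$ there is a periodic signal under which $y(0)\ge\xi$ implies*

$$y_i(t)\ge\xi_i-(v+\varepsilon)t-\varepsilon\qquad(i\ge1,\ t\ge0).$$

*In particular, the mirrored family $\mathcal F$ satisfies $T(f,\mathcal F)\ge\max_i\xi_i/v$.*

*Proof.* Let the signal $\sigma$ spend a fraction $\pi_l$ of each period on $\mathcal X_l$. Put $c_0=0$ and

$$c_i(t)=\int_0^t\big(f(e_i^{\sigma(t')}(\xi))-\bar f_i\big)\,dt'.$$

This function is periodic, and it tends to zero uniformly with the period. Choose the period so that $|c_i|\le\varepsilon$ and $f(e_i^l(\xi+c))\ge f(e_i^l(\xi))-\varepsilon$ for all $l$ and all $i\ge1$.

Set $w_0=0$ and $w_i=\xi_i+c_i-(v+\varepsilon)t$. Lowering all the nonground vertices by the same amount cannot decrease their errors. Therefore

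$$f(e_i(w))\ge f(e_i(\xi))-\varepsilon\ge\dot w_i,$$

and Lemma 1 applies. ∎

**Definition 3.** A *ladder* has layers $0,\dots,K$. Layer $0$ is the ground, regarded as one upper vertex, so $B_0=1$. Layer $k\ge1$ is a clique with $A_k\ge1$ *lower* vertices and $B_k$ *upper* vertices, where $B_k\ge1$ for $k<K$ and $B_K=0$. Every upper vertex of layer $k-1$ is joined to every lower vertex of layer $k$. All weights are one.

The roles rotate. In the $l$th graph, the lower vertices of layer $k$ are the residues $lA_k+1,\dots,lA_k+A_k$ modulo $A_k+B_k$. The graphs are used cyclically for equal times.

Each vertex of layer $k$ is lower for a fraction $A_k/(A_k+B_k)$ of the cycle. If every ratio $A_k/B_k$, $k<K$, is $2$ or $1/2$, the cycle consists of three graphs.

**Lemma 4.** *Let $J_1,\dots,J_K>0$ satisfy*

$$B_kf(J_{k+1}/B_k)\ge A_kf(J_k/A_k)\qquad(1\le k<K).\tag{3}$$

*Place layer $k$ at the height $\sum_{j\le k}J_j/(B_{j-1}A_j)$. This profile satisfies the hypothesis of Lemma 3 with $v=f(J_K/A_K)$.*

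*Proof.* A lower vertex of layer $k$ has error $-J_k/A_k$, and an upper vertex has error $J_{k+1}/B_k$. By (3), $\bar f_i\ge0$ below the top layer. In the top layer $\bar f_i=-v$. ∎

Thus a layer can be held in place by a smaller flow from above than the flow it loses below. For linear $f$, condition (3) forces $J_{k+1}\ge J_k$, and this effect disappears.

### 4.2. A necessary and sufficient condition

For $z>0$ define

$$S(z)=\tfrac12f^{-1}\big(\tfrac12f(z)\big),\qquad \tau_k(f)=\int_0^\infty\frac{dz}{f(S^k(z))},$$

where $S^k$ is the $k$th iterate. The map $S$ is increasing, with $S(z)\le z/2$ and $f(S(z))\le f(z)/2$. Hence $\tau(f)=\tau_0(f)\le\tau_1(f)\le\cdots$.

**Theorem 1** (Predefined-time consensus under arbitrary switching).

*(i) For $k\ge1$ and $n\ge4^{k+1}-1$, there is a family $\mathcal F$ of three graphs in $\mathcal U_n$, independent of $f$, with*

$$T(f,\mathcal F)\ge\tau_k(f)/3 .$$

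*If the integral $\tau_k(f)$ diverges at zero, some solution on this family never reaches consensus.*

*(ii) Let the graphs be rooted digraphs with nonzero weights at least one and degrees at most $\Delta$, and let $1\le\kappa_i\le\bar\kappa$. Under any switching signal, consensus is reached by time*

$$6n\,\tau_k(f),\qquad k=2(n-1)\lceil\log_2(4n\bar\kappa\Delta)\rceil .$$

*Consequently, the following are equivalent:*

- *(a) $\tau_k(f)<\infty$ for every $k$.*
- *(b) $T(f,\mathcal U_n)<\infty$ for every $n$.*
- *(c) For every finite family of weighted rooted digraphs and all positive gains, the settling time is bounded uniformly in the initial state and the switching signal.*

*Proof of (i).* Use the ladder with $K=k+1$, $A_j=4^{j-1}$, and $B_j=2\cdot4^{j-1}$ for $j\le k$. It has $m=2\cdot4^k-1$ nonground vertices and three graphs.

For $z>0$ put $J_j=4^{j-1}S^{j-1}(z)$. Since $2f(2S^j(z))=f(S^{j-1}(z))$, condition (3) holds with equality. The speed in Lemma 4 is $v(z)=f(S^k(z))$.

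The first layer has height $z$. The gap between layers $j$ and $j+1$ is $S^j(z)/(2\cdot4^{j-1})\le2\cdot8^{-j}z$. So the nonground entries of the profile $\xi(z)$ lie in $[z,9z/7]$.

Start above $\xi(z)$ and apply Lemma 3 for the time $z/(3v(z))$. Since $2/3>9/14$, a small enough $\varepsilon$ leaves all nonground states above $9z/14$, and hence above $\xi(z/2)$. Repeating this for $z=2^{j_0},2^{j_0-1},\dots$ delays consensus for at least

$$\sum_{j\le j_0}\frac{2^j}{3v(2^j)}\ge\frac13\int_0^{2^{j_0+1}}\frac{dz}{v(z)}.$$

Finite partial sums use finitely many switches, and $j_0$ is arbitrary. This proves the bound. If the series diverges, the infinite concatenation is itself a valid signal, and consensus is never reached.

*Proof of (ii).* Let $l=\lceil\log_2(4n\bar\kappa\Delta)\rceil$ and $C=2^l$, and fix $D>0$. Set $\theta_2=0$ and

$$\theta_r=S^{2l(n+2-r)}(D),\qquad 3\le r\le n+1.$$

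For every $z$ we have $CS^{2l}(z)\le S^l(z)$ and $f(S^l(z))\le f(z)/C$. Therefore

$$C\theta_r\le\theta_{r+1},\qquad f(C\theta_r)\le f(\theta_{r+1})/C,\qquad \theta_{n+1}\le D/C^2.\tag{4}$$

Write $\bar x_{\mathcal A}$ for the mean of $x$ over a set $\mathcal A$, and define

$$W(x)=\max\big\{\bar x_{\mathcal A}-\bar x_{\mathcal B}+\theta_{|\mathcal A|+|\mathcal B|}:\ \mathcal A,\mathcal B\neq\emptyset,\ |\mathcal A|+|\mathcal B|\le n+1\big\}.$$

Then $V\le W\le V+D/2$. Suppose that $V>D$. Let $(\mathcal A,\mathcal B)$ attain the maximum, and put $r=|\mathcal A|+|\mathcal B|$. The inequality $W\ge V$ gives

$$(\max x-\bar x_{\mathcal A})+(\bar x_{\mathcal B}-\min x)\le\theta_r.$$

So every member of $\mathcal A$ is within $n\theta_r$ of the maximum, and every member of $\mathcal B$ is within $n\theta_r$ of the minimum. By (4), $2n\theta_r<D$. The two sets are therefore disjoint, and $r\le n$. Moreover,

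$$e_i\le n\Delta\theta_r\ \text{ on }\mathcal A,\qquad e_i\ge-n\Delta\theta_r\ \text{ on }\mathcal B.$$

One of the two sets misses the root of the active graph. By symmetry, let it be $\mathcal A$. Then some $i\in\mathcal A$ has a neighbor $j\notin\mathcal A$. Adding $j$ to $\mathcal A$ cannot increase the expression in $W$, so

$$\bar x_{\mathcal A}-x_j\ge(|\mathcal A|+1)(\theta_{r+1}-\theta_r)\ge2(\theta_{r+1}-\theta_r).$$

Hence $x_i-x_j\ge2\theta_{r+1}-(n+2)\theta_r>0$. Since $a_{ij}\ge1$,

$$e_i\le-2\theta_{r+1}+(n\Delta+n+2)\theta_r\le-\theta_{r+1}.$$

Using (4) once more, we obtain almost everywhere

$$\dot W\le2\bar\kappa f(n\Delta\theta_r)-\frac{f(\theta_{r+1})}n\le-\frac{f(\theta_{r+1})}{2n}\le-\frac{f(S^k(D))}{2n}.$$

Apply Lemma 2 with $D=2^j$, $j\in\mathbb Z$. The total time is at most

$$3n\sum_j\frac{2^j}{f(S^k(2^j))}\le6n\,\tau_k(f).$$

Finally, (ii) gives (a)⇒(c), the implication (c)⇒(b) is immediate, and (i) gives (b)⇒(a). ∎

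**Remark 2.** If $f(2z)\le Cf(z)$ for all $z>0$, then $f(S(z))\ge f(z)/(2C)$. If $f(z)/z^p$ is nondecreasing for some $p>0$, then $S(z)\ge2^{-1-1/p}z$. In either case all $\tau_k$ are finite. This covers every continuous protocol in [1, Lemmas 4 and 5]. Theorem 1(ii) thus supplies predefined-time gains for them, including on directed networks.

**Example 1** (No finite part of the condition suffices). Fix $k\ge0$. For $j\in\mathbb Z$, let $r_j=16^{j|j|}$ and $M_j=2^{|j|}r_{j+k+1}$. Then $r_{j+1}/r_j=16^{|2j+1|}$ and $M_{j+1}\ge8M_j$. Let $f$ be the odd function that interpolates affinely the values

$$f(r_j)=M_j,\qquad f(r_{j+1}/2)=2M_j .$$

If $z\ge r_j$, then $S(z)\ge r_j/4\ge r_{j-1}$. Hence

$$\tau_k(f)\le\sum_j r_{j+1}/M_{j-k}=3 .$$

If $z\le r_{j+1}/2$, then $S(z)\le r_j/2$. So the interval $[r_j,r_{j+1}/2]$ contributes to $\tau_{k+1}(f)$ at least

$$\frac{r_{j+1}/4}{2M_{j-k-1}}=16^{|2j+1|}\,2^{-3-|j-k-1|}.$$

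Thus $\tau_{k+1}(f)$ diverges both at zero and at infinity.

For $k=0$, this function achieves fixed-time consensus on every static connected undirected graph, by Remark 1 and [1, Theorem 4]. Yet with 15 agents switching among three such graphs, some solution never reaches consensus.

### 4.3. The usual functions need an exponential gain

**Theorem 2.** *For $n\ge6$, let $\mathcal F_n$ consist of the graphs in $\mathcal U_n$ of degree at most five, and put $K=\lfloor n/6\rfloor$. Each of the following bounds is obtained by periodic switching among at most three of these graphs.*

*(i) If $\rho_0>1$ and $2f(z)/f(2z)\ge\rho_0$ on $(0,z_0]$, then*

$$T(f,\mathcal F_n)\ge\frac{z_0}{f(z_0)}\,\rho_0^{K}.$$

*This applies, with any $\rho_0\in(1,2^{1-p})$ and small $z_0$, whenever $f(z)\sim az^p$ as $z\downarrow0$.*

*(ii) If $f(z)\sim bz^q$ as $z\to\infty$, then $T(f,\mathcal F_n)\ge c\rho_0^{K}$ for every $\rho_0\in(1,2^{1-1/q})$, where $c>0$ does not depend on $n$.*

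*(iii) If $f(2z)/f(z)$ is monotone on some interval $(0,z_0]$, then $T(f,\mathcal F_n)\ge e^{\sqrt n/8}$ for infinitely many $n$.*

*Proof.* We use ladders with $K$ layers, $A_K=1$, and three vertices in each layer $1\le k<K$. Their mirrored families lie in $\mathcal F_n$. Write $\rho(z)=2f(z)/f(2z)$.

(i) Take $(A_k,B_k)=(1,2)$ and $J_k=2z_k$, where

$$z_1=z_0,\qquad f(z_{k+1})=\tfrac12f(2z_k)=f(z_k)/\rho(z_k).\tag{5}$$

Then (3) holds with equality, and the $z_k$ decrease. The first layer has height $2z_0$, and

$$v=f(2z_K)=2f(z_K)/\rho(z_K)\le2f(z_0)\rho_0^{-K}.$$

Lemmas 3 and 4 give the claim.

(ii) Take $(A_k,B_k)=(2,1)$. Since $\rho_0^{-q}>2^{1-q}$, there is $Z$ such that $f(J/\rho_0)\ge2f(J/2)$ for all $J\ge Z$. So $J_k=Z\rho_0^{K-k}$ satisfies (3). The first layer has height at least $J_1/2$, and $v=f(Z)$.

(iii) Let $g_j=2^jf(2^{-j})$. Then $\rho(2^{-j})=g_j/g_{j-1}$, and admissibility gives $\sum_{j\ge0}1/g_j<\infty$. Therefore

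$$\rho(2^{-j})\ge1+\frac1{2j}\quad\text{for infinitely many }j,\tag{6}$$

since otherwise $g_j=O(\sqrt j)$.

If the limit of $\rho$ at zero exceeds one, part (i) applies. Otherwise, monotonicity and (6) show that $\rho$ is nondecreasing on $(0,z_0]$ with limit one at zero. In particular, $g_j=2^{o(j)}$.

Choose a large $j$ satisfying (6), and use (5) with $K=j^2$. The $z_k$ are nonincreasing. Either $z_K\le2^{-j}$, or

$$f(z_K)\le f(z_0)\Big(1+\frac1{2j}\Big)^{-(K-1)}.$$

In both cases $v\le2f(z_K)=O(e^{-j/3})$. For $n=6j^2$, the settling time is thus at least a constant times $e^{\sqrt{n/54}}$. This exceeds $e^{\sqrt n/8}$ for large $j$. ∎

**Remark 3.** By Hardy's theorem [15], a function built from real constants by finitely many arithmetic operations, exponentials and logarithms is eventually monotone. If $f$ is given by such a formula near zero, so is $f(2z)/f(z)$. Part (iii) therefore excludes a polynomial gain for every fixed function of this kind.

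**Remark 4.** For three unweighted graphs and the functions of [1, Lemma 4], the estimate in the proof of [1, Theorem 5] is $O(n^3)$ and does not involve the dwell time. Theorem 2(i) contradicts it, using periodic signals, which have a positive dwell time. Example 1 shows that for the full class no bound independent of the dwell time exists. The qualitative assertion of fixed-time convergence for each fixed dwell time does hold for admissible functions, as Theorem 5 will show.

### 4.4. An explicit gain and its optimality

**Theorem 3.** *Let $f$ be the function (2), and let $s=\max(1-p,\,q-1)$.*

*(i) For every $n\ge2$,*

$$T(f,\mathcal W_n)\le\frac{n(n+2)}8\,n^{q-1}\,2^{sn/2}\,\tau(f).\tag{7}$$

*In particular, if $s\le1/n$, the gain $\kappa=n(n+2)\tau(f)/(3T_c)$ gives consensus by time $T_c$ under arbitrary switching in $\mathcal W_n$.*

*(ii) For fixed $a,b,p,q$,*

$$\lim_{n\to\infty}\frac1n\log_2T(f,\mathcal W_n)=\frac s2 .$$

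*(iii) For each $n\ge3$ there is a tree $\mathcal X\in\mathcal U_n$ such that every admissible function $g$ satisfies*

$$T(g,\{\mathcal X\})\ge\frac{n(n-2)}{48}\,\tau(g).$$

*Proof of (i).* Put $\lambda=2^s$ and $\Phi(z)=az^p+2^{1-q}bz^q$. By (A.3),

$$f(u-w)\le\lambda\Phi(u)-\Phi(w)\qquad(u,w\ge0).\tag{8}$$

Let $y_1\ge\dots\ge y_n$ be the sorted states. They are absolutely continuous. Two such functions have equal derivatives almost everywhere on the set where they agree. So, for almost every $t$, we may relabel the agents to have $x_k=y_k$ and $\dot x_k=\dot y_k$.

The flow across the $k$th cut is

$$J_k=\sum_{i\le k<j}a_{ij}(y_i-y_j),\qquad J_0=J_n=0 .$$

Symmetry of the weights gives $e_k=J_{k-1}-J_k$. Connectedness gives $J_k\ge y_k-y_{k+1}$ for $1\le k<n$.

Let $m=\lfloor n/2\rfloor$, $\omega_{m+1}=0$ and $\omega_k=1+\lambda\omega_{k+1}$, and define

$$U=\sum_{k=1}^m\omega_k(y_k-y_{n+1-k}).$$

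By (8), the upper half satisfies

$$\sum_{k\le m}\omega_k\dot y_k\le\sum_{k\le m}\omega_k\big(\lambda\Phi(J_{k-1})-\Phi(J_k)\big)=-\sum_{k\le m}\Phi(J_k).$$

The lower half contributes at most $-\sum_{k\le m}\Phi(J_{n-k})$ in the same way. Every cut occurs in one of these sums. The gaps $y_k-y_{k+1}$ add up to $V$, so subadditivity of $z^p$ and convexity of $z^q$ yield

$$\dot U\le-\sum_{k<n}\Phi(y_k-y_{k+1})\le-(2n)^{1-q}f(V).$$

Also $V\le U\le\Sigma V$, where $\Sigma=\sum_k\omega_k\le\lambda^{m-1}m(m+1)/2$. Hence $\dot U\le-(2n)^{1-q}f(U/\Sigma)$, and $U$ vanishes by time $(2n)^{q-1}\Sigma\,\tau(f)$. This implies (7), because $2^{q-1}\le\lambda$.

If $s\le1/n$, then $n^{q-1}2^{sn/2}\le\sqrt2\,n^{1/n}<8/3$, which gives the stated gain.

*Proof of (ii).* The upper bound follows from (7). For the lower bound, fix $\mu\in(1,2^s)$.

We first find $P_1,\dots,P_L>0$, with $P_0=P_{L+1}=0$, such that the numbers $d_l=f(P_{l-1}-P_l)$ satisfy

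$$\sum_{l=l_0}^{L+1}\mu^{-l}d_l>0\qquad(1\le l_0\le L+1).\tag{9}$$

In both choices below, the negative $d_l$ precede the positive ones. It is therefore enough to check $l_0=1$.

- If $\mu<2^{1-p}$, take $P_l=R2^{1-l}$. As $R\to0$, the full sum divided by $aR^p/\mu$ has a limit of at least $-1+\sum_{i=1}^L(\mu2^p)^{-i}$. This is positive for large $L$, because $\mu2^p<2$.
- If $\mu<2^{q-1}$, take $P_l=R2^{l-L}$. As $R\to\infty$, the full sum divided by $bR^q\mu^{-L-1}$ tends to $1-\sum_{i=1}^{L-1}(\mu2^{-q})^i-2^q(\mu2^{-q})^L$. This is positive for large $L$, because $\mu2^{-q}<1/2$.

Fix such $L$ and $R$. For $m>L$, consider the path $1,2,\dots,m,0$ with the profile $\xi_j=D+(m-j)\delta$. For $0\le k\le m-L-1$, the $k$th graph gives the edge $\{k+l,k+l+1\}$ the weight $P_l/\delta$, for $1\le l\le L$. All other weights are one. For small $\delta$, no weight is below one.

Use the $k$th graph for the time fraction $\pi_k=c\mu^{k-m}$. The normalizing constant $c$ is bounded above and below by positive numbers independent of $m$. As $\delta\to0$, the mean velocity of a vertex $j<m$ tends to

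$$c\mu^{j-m}\sum_{\substack{1\le l\le L+1\\ 0\le j-l\le m-L-1}}\mu^{-l}d_l .$$

For $j\ge L+1$ this is positive, by (9). For $j\le L$ it is at least $-C\mu^{-m}$, with $C>0$ independent of $m$.

The limiting mean velocity of vertex $m$ is at least $c\mu^{-L-1}f(P_L-D)-f(D)$. This is positive for a small $D$ that does not depend on $m$.

So Lemma 3 applies, for small $\delta$, with $v=2C\mu^{-m}$. Taking $m=\lfloor(n-1)/2\rfloor$ gives $T(f,\mathcal W_n)\ge D\mu^m/(2C)$. Now let $\mu\uparrow2^s$.

*Proof of (iii).* Mirror the unweighted path $0,1,\dots,m$, with $m=\lfloor(n-1)/2\rfloor$. The profile $H_i=i(2m+1-i)/2$ has error $-1$ at every nonground vertex.

Start from $y(0)=zH$. This constant function of time is a supersolution, so $y(t)\le y(0)$. By comparison, $y(t+t')\le y(t)$ for all $t,t'\ge0$. Thus all nonground errors stay nonpositive, and $y_i$ is concave in $i$.

The functions $zH_i-g(z)t$, $i\ge1$, form a subsolution. At time $zH_m/(2g(z))$, concavity therefore gives

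$$y_i\ge\frac im\,y_m\ge\frac{z\,i(m+1)}4\ge\frac z4H_i .$$

Repeating the comparison with $z/4$ in place of $z$, we find

$$T(g,\{\mathcal X\})\ge\frac{H_m}2\sum_{j\in\mathbb Z}\frac{4^j}{g(4^j)}\ge\frac{H_m}6\,\tau(g).$$

Finally, $H_m\ge n(n-2)/8$. ∎

Parts (i) and (iii) show that, at equal $\tau$, the choice $s\le1/n$ is optimal up to an absolute constant among all admissible functions. The next corollary shows how far the exponents may deviate from one.

**Corollary 1.** *Let $f_s(z)=\lfloor z\rceil^{1-s}+\lfloor z\rceil^{1+s}$, for which $\tau(f_s)=\pi/(2s)$. For a sequence $s_n\in(0,1)$, the ratio $T(f_{s_n},\mathcal U_n)/\tau(f_{s_n})$ is polynomially bounded if and only if $s_n=O(\log n/n)$.*

*Proof.* Sufficiency follows from (7). For necessity, let $z_0=2^{-1/s}$, so that $z_0/f_s(z_0)=2/5$. For $z\le z_0$,

$$\frac{f_s(2z)}{2f_s(z)}=\frac{2^{-s}+2^sz^{2s}}{1+z^{2s}}\le\frac{4\cdot2^{-s}+2^s}5\le1-\frac s5,$$

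where the last step uses convexity in $s\in[0,1]$. By Theorem 2(i), the ratio in the statement is at least $\frac{4s}{5\pi}e^{s\lfloor n/6\rfloor/5}$. A polynomial bound on this quantity forces $s=O(\log n/n)$. ∎

**Example 2.** Let $n=600$ and $T_c=1$. For $f_{1/2}$, Theorem 2(i) applies with $z_0=0.01$ and $\rho_0=1.4$. Any gain that meets the deadline under arbitrary switching must exceed $4\times10^{13}$. For $f_{1/600}$, Theorem 3(i) shows that the gain $1.2\times10^8$ suffices on all of $\mathcal W_{600}$.

### 4.5. One function with polynomial gain for all network sizes

The quadratic design changes the exponents with $n$. Despite Theorem 2, a single function can serve all sizes. The idea is to keep $f$ exactly linear over longer and longer ranges.

For $j\ge0$ let $R_j=16^{2^j-1}$ and $R_{-j}=1/R_j$. For $j\in\mathbb Z$ let $\gamma_j=4^{|j|}$. Define the odd function $f_*$ by

$$f_*(z)=\gamma_jz\qquad(8R_j\le z\le R_{j+1}),$$

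with affine interpolation on each interval $[R_j,8R_j]$.

Since $8\gamma_j>\gamma_{j-1}$, this function is strictly increasing, and it is continuous at zero. On $[R_j,R_{j+1}]$ we have $f_*(z)\ge\gamma_jz/4$. Moreover, $\log_2(R_{j+1}/R_j)\le4\cdot2^{|j|}$. Hence $\tau(f_*)<\infty$, and $f_*$ is admissible. It is not homogeneous in the bi-limit.

**Theorem 4.** *There is an absolute constant $C$ such that, for all $n\ge2$ and $\Delta\ge1$,*

$$T(f_*,\mathcal W_{n,\Delta})\le Cn^{12}\Delta^5 .$$

*Proof.* We first show that one nearly linear range controls all larger scales. Suppose that $\gamma,\delta>0$ satisfy

$$|f_*(z)-\gamma z|\le\frac{\gamma\delta}{2n}\qquad\text{for }|z|\le n\Delta\delta.\tag{10}$$

Define

$$U(x)=\max_{\mathcal A\ne\emptyset}\Big(\bar x_{\mathcal A}+\frac\delta2(|\mathcal A|-1)\Big).$$

Then $\max x\le U\le\max x+n\delta/2$. Let $\mathcal A$ be a maximizer, of size $k$. Comparing it with the sets obtained by removing or adding one vertex gives

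$$U-(k-1)\delta\le x_i\le U\quad(i\in\mathcal A),\qquad x_j\le U-k\delta\quad(j\notin\mathcal A).$$

If $V>n\delta$, the set $\mathcal A$ is proper, so some $i_0\in\mathcal A$ has a neighbor outside it. For $i\in\mathcal A$ put

$$\tilde e_i=\sum_{j\in\mathcal A}a_{ij}(x_j-x_i)-\delta\,\mathbf 1_{\{i=i_0\}} .$$

Then $e_i\le\tilde e_i$, $|\tilde e_i|\le n\Delta\delta$, and $\sum_{i\in\mathcal A}\tilde e_i=-\delta$. By (10),

$$\dot U\le\frac1k\sum_{i\in\mathcal A}f_*(\tilde e_i)\le-\frac{\gamma\delta}{2n}.$$

Apply Lemma 2 to $W=U-\min x$. For every $D\ge n\delta$, the passage from $V\le2D$ to $V\le D$ takes time at most

$$\frac{3nD}{\gamma\delta}.\tag{11}$$

We now choose the ranges. Let $N=16n^2\Delta$, and call an index $j$ *long* if $R_{j+1}\ge NR_j$. The long indices are $j\ge i$ and $j\le-i-1$, where $i\ge1$ is the least integer with $16^{2^i}\ge N$. By minimality, $R_i<N^2$, so $R_i/R_{-i}<N^4$.

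Let $j$ be long, and let $j'$ be the next long index. For $16n^2R_j\le D<16n^2R_{j'}$, take

$$\gamma=\gamma_j,\qquad\delta=\frac1n\min\Big(D,\frac{R_{j+1}}\Delta\Big).$$

Then $\delta\ge16nR_j$ and $n\Delta\delta\le R_{j+1}$. On $[0,R_{j+1}]$ we have $|f_*(z)-\gamma_jz|\le8\gamma_jR_j$, so (10) holds. The time (11) is at most $3n^2\gamma_j^{-1}(1+\Delta D/R_{j+1})$.

Summing over the powers of two $D$ in this range gives at most

$$\frac{3n^2}{4^{|j|}}\Big(1+\log_2\frac{R_{j'}}{R_j}+2N\frac{R_{j'}}{R_{j+1}}\Big).$$

The ratio $R_{j'}/R_{j+1}$ equals one, except for $j=-i-1$, where it is below $N^4$. These ranges cover all $D>0$. The sum over the long indices is $O(n^2N^5)$, as claimed. ∎

### 4.6. Networks with a dwell time

Let $T_h(f,\mathcal F)$ be the worst-case settling time over signals whose switches are at least $h$ apart. With a common gain $\kappa$, the corresponding time is $T_{\kappa h}(f,\mathcal F)/\kappa$.

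**Theorem 5.**

*(i) Let $f$ be admissible and $0<h<n^2\tau(f)$. Define $r_h$ and $R_h$ by*

$$\int_0^{r_h}\frac{dz}{f(z)}=\int_{R_h}^\infty\frac{dz}{f(z)}=\frac h{n^2}.$$

*Then*

$$T_h(f,\mathcal W_{n,\Delta})\le2h\big(2+n\sqrt\Delta\,R_h/r_h\big).$$

*The same bound holds for unequal gains $\kappa_i\ge1$.*

*(ii) Let $f$ be the function (2), and put $\nu=\frac1{1-p}+\frac1{q-1}$. There are positive constants $c,C,h_0,\Delta_0$, depending only on $f$, such that for $h\le h_0$, $\Delta\ge\Delta_0$ and $n\ge C\log(1/h)$,*

$$c\,h^{1-\nu}\le T_h(f,\mathcal W_{n,\Delta})\le Cn^{1+2\nu}\sqrt\Delta\;h^{1-\nu}.$$

*The lower bound uses unweighted graphs. The upper bound holds for all $n\ge2$ and $\Delta\ge1$.*

*Proof of (i).* On a static graph, use $E=(x^T\mathcal Qx)^{1/2}$, as in [1]. Cauchy–Schwarz along a path gives $V\le\sqrt nE$. The degree bound gives $E\le\sqrt{n\Delta}\,V$.

Since the errors sum to zero, $E^2=-x^Te\le V\|e\|_1/2$. Hence $\|e\|_1\ge2E/\sqrt n$. By (A.1), the variable $u=n^{-3/2}E$ satisfies

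$$\dot u\le-\frac{1}{n^{3/2}E}\sum_i|e_i|f(|e_i|)\le-\frac{f(u)}{n^2},\qquad \frac V{n^2}\le u\le\frac{\sqrt\Delta\,V}n .$$

After a static interval of length $h$, every state therefore has $V\le n^2R_h$. Moreover, every state with $V\le\varepsilon:=nr_h/\sqrt\Delta$ reaches consensus during such an interval.

If $V(x)>\varepsilon$, define

$$x_i^+=\max(x_i,\ \max x-\varepsilon),\qquad x_i^-=\min(x_i,\ \min x+\varepsilon).$$

Then $x^-\le x\le x^+$, $V(x^\pm)\le\varepsilon$, and $x_i^+-x_i^-\le V(x)-\varepsilon$. The solutions starting from $x^\pm$ both reach consensus within the interval. By Lemma 1, their final values differ by at most $V(x)-\varepsilon$ and enclose the solution starting from $x$.

So each static interval of length $h$ either achieves consensus or reduces $V$ by at least $\varepsilon$. At most $2+n^2R_h/\varepsilon$ such intervals are needed, and every window of length $2h$ contains one.

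*Proof of (ii).* The inequalities $f\ge az^p$ and $f\ge bz^q$ give $R_h/r_h=O((n^2/h)^\nu)$. This proves the upper bound.

For the lower bound, we construct a ladder with $J_k=2^{1-k}J_1$ and with slack in (3):

$$B_kf\Big(\frac{J_{k+1}}{2B_k}\Big)\ge A_k\phi_k,\qquad \phi_k=f\Big(\frac{2J_k}{A_k}\Big).\tag{12}$$

Choose an integer $N$ with $N^{q-1}>8^q$. The pair $(A_k,B_k)=(N,1)$ satisfies (12) whenever $J_k\ge Z$, for some constant $Z$. For $J_k<Z$, the pair $(1,N')$ satisfies (12) once the constant $N'$ is large. Indeed, the left side is at least $a4^{-p}(N')^{1-p}J_k^p$, while the right side is $O(J_k^p)$. Set $A_K=1$.

The layer sizes, the degrees and the number of graphs in the cycle are bounded in terms of $f$ alone. Hold each graph for time $h$.

Define a periodic correction with $c_i(0)=0$. In layer $k<K$, let $\dot c_i=-\phi_k$ while $i$ is lower, and $\dot c_i=A_k\phi_k/B_k$ while $i$ is upper. On the ground and in the top layer, let $c_i=0$.

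Neighboring flows differ by a factor of two, and $f(2z)\le2^qf(z)$. Hence a vertex $i$ in layer $k$ satisfies

$$|c_i|+|e_i(c)|=O(hf(J_k)).$$

Its error at the profile $\xi$ of Lemma 4 has magnitude at least a constant times $J_k$. So there is $\eta>0$, depending only on $f$, with the following property. If $hf(J_k)\le\eta J_k$ for all $k$, then $|e_i(c)|\le|e_i(\xi)|/2$ for all $i\ge1$, and $|c_i|\le\xi_i/2$ in the first layer.

In that case, (12) shows that $\xi_i+c_i(t)-f(2J_K)t$, $i\ge1$, is a subsolution. Consensus is delayed until at least $J_1/(2A_1f(2J_K))$.

The condition on the flows holds if they all lie in

$$\Big[(2ah/\eta)^{1/(1-p)},\ (\eta/(2bh))^{1/(q-1)}\Big].$$

For small $h$, take $J_1$ at the right endpoint and $J_K$ within a factor of two of the left endpoint. Then $K=O(\log(1/h))$, and the delay is at least a constant times

$$h^{-1/(q-1)-p/(1-p)}=h^{1-\nu}.\qquad∎$$

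With $n$ of order $\log(1/h)$ and $\Delta=\Delta_0$, the two bounds agree up to logarithmic factors. The upper bound also shows that, for (2) on graphs of bounded degree, an exponential settling time requires an exponentially small dwell time.

## 5. Application to predefined-time formation control

Let $z_i\in\mathbb R^d$ be the position of agent $i$. Let $d_{ji}^*=z_j^*-z_i^*$ be the displacements of a desired formation. Consider the rule

$$\dot z_i=\kappa f\Big(\sum_j a_{ij}(t)(z_j-z_i-d_{ji}^*)\Big),$$

with $f$ applied to each coordinate.

**Corollary 2.** *The formation is reached by time $T_c$, from every initial state and under every switching signal, in each of the following cases.*

- *The graphs lie in $\mathcal W_n$, $f=f_{1/n}$, and $\kappa\ge\pi n^2(n+2)/(6T_c)$.*
- *The graphs lie in $\mathcal W_{n,\Delta}$, $f=f_*$, and $\kappa\ge Cn^{12}\Delta^5/T_c$, with $C$ as in Theorem 4.*
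- *The graphs are rooted digraphs as in Theorem 1(ii), and $\kappa\ge6n\tau_k(f)/T_c$, with $k=2(n-1)\lceil\log_2(4n\Delta)\rceil$.*

*Proof.* Each coordinate of $z-z^*$ obeys (1). Apply Theorems 3(i), 4 and 1(ii), respectively. ∎

## 6. Conclusions and Future Work

For admissible functions, the single-evaluation protocol achieves predefined-time consensus under arbitrary switching, for all network sizes, exactly when every integral $\tau_k(f)$ is finite. The customary continuous functions meet this condition, but need a gain exponential in the number of agents. On undirected graphs, exponents close to one attain the optimal quadratic order. A single function that is linear over increasingly long ranges attains a gain polynomial in the size and the degree.

We have not optimized the exponents in Theorem 4. The exact exponential rate for unweighted graphs also remains open, since the matching lower bound in Theorem 3(ii) uses large weights. Discontinuous functions and disturbances are further directions.

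## Appendix A. Some useful inequalities

**Lemma 5.** *For admissible $f$ and $x\in[0,\infty)^n$,*

$$\sum_i x_if(x_i)\ge\tfrac12\|x\|_1\,f\big(\|x\|_1/(2n)\big),\tag{A.1}$$

$$\sum_i x_if(x_i)\ge\tfrac12\|x\|_2\,f\big(\|x\|_2/n\big).\tag{A.2}$$

*For $u,w\ge0$ and $0<p<1<q$,*

$$\lfloor u-w\rceil^p\le2^{1-p}u^p-w^p,\qquad \lfloor u-w\rceil^q\le u^q-2^{1-q}w^q.\tag{A.3}$$

*Proof.* The entries below $\|x\|_1/(2n)$ sum to at most $\|x\|_1/2$. This gives (A.1).

At most $n-1$ entries lie below $\|x\|_2/n$, and their squares sum to at most $\|x\|_2^2/4$. The remaining entries therefore sum to at least $\|x\|_2/2$. This gives (A.2).

For $\alpha,\beta\ge0$ we have

$$(\alpha+\beta)^p\le\alpha^p+\beta^p\le2^{1-p}(\alpha+\beta)^p,$$

and the reverse inequalities hold with $q$ in place of $p$. Apply them to $(u-w,w)$ when $u\ge w$, and to $(u,w-u)$ when $u<w$. This gives (A.3). ∎
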